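\documentclass[preprint,number,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\def\scrH{\mathscr{H}}
\def\cJ{\mathcal{J}}
\def\cN{\mathcal{N}}
\def\cT{\mathcal{T}}
\def\cF{\mathcal{F}}
\def\cE{\mathcal{E}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\GQR{$\Gamma${\rm QR}}
\def\GLan{$\Gamma$-Lanczos}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{Bandwidth versus Conditioning in the Reduction of Gaussian Bethe-Salpeter Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
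The \GQR\ and \GLan\ algorithms bring a Bethe-Salpeter matrix of order $N$ to a tridiagonal structure by transformations that are not unitary. We determine, up to powers of $\log N$, how well conditioned such a reduction can be when the matrix is Gaussian with mean zero. Conditioning is measured by $\kappa(S)=\|S\|_F\|S^{-1}\|_F/N$. With probability tending to one, every similarity $S$ that leaves at most $d\ge N$ nonzero entries has $\kappa(S)\ge cN/\sqrt{d\log N}$, whether or not it preserves the structure. Conversely, every half-bandwidth $b\geq1$ is reached by a $\Gamma$-unitary $Q$ with $\kappa(Q)\le C\sqrt{N/b}\,\log^4N$. So, up to logarithms, the best tridiagonalization is no better conditioned than a complete diagonalization. The same law holds for real Gaussian matrices without structure. For a nonzero mean of norm $O(\sqrt N)$ we prove the same upper bound, and a lower bound with a smaller exponent when a fixed fraction of the eigenvalues lies off both axes.
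\end{abstract}

\begin{keyword}
Bethe-Salpeter eigenvalue problem \sep $\Gamma$-unitarity \sep tridiagonalization \sep condition number \sep random matrix
\end{keyword}
\end{frontmatter}

\section{Introduction}

This paper concerns condensed forms for the Bethe-Salpeter eigenvalue problem
\begin{equation}\label{bsep}
\scrH x\equiv\begin{bmatrix}A&B\\-\overline B&-\overline A\end{bmatrix}x=\lambda x,
\qquad A^H=A,\quad B^T=B,
\end{equation}
with $A,B\in\mathbb C^{n\times n}$. We call $\scrH$ a Bethe-Salpeter matrix and put $N=2n$. Such matrices describe electronic excitations \cite{orr}. When $\Gamma_0\scrH$ is positive definite, where $\Gamma_0=\diag(I_n,-I_n)$, the problem reduces to a Hermitian one \cite{shao}.

Guo, Li and Zhou \cite{glz} dropped the definiteness assumption. Their \GQR\ and \GLan\ algorithms make $A$ tridiagonal and $B$ diagonal by $\Gamma$-unitary transformations, after which one \GQR\ step costs $O(n)$ operations. These transformations can have large norm, and the eigenpairs obtained by accumulating them had to be refined in the experiments of \cite{glz}. The reduction has much freedom, however, in its starting vector, pivots and shifts. Could a good choice keep it well conditioned for a typical matrix? If not, how much would a wider band help?

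The same questions arise for the SR algorithm \cite{bm}, for symmetric indefinite pairs \cite{tisseur} and for general matrices \cite{geist,parlett}, where bandwidth has been traded for stability in practice \cite{bhess}. Two extreme cases are well studied. Unitary tridiagonalization is always possible in order at most four, and not in higher order \cite{fw,pati}; counting arguments against unitary reductions appear, for example, in \cite{szarek}. For diagonalization, the typical eigenvalue condition number of a complex Gaussian matrix is of order $\sqrt N$ \cite{cm,bd}, and polynomial upper bounds hold after real Gaussian perturbations \cite{bgks,jss}. These results give no growing lower bound for tridiagonalization, because a matrix has a continuum of essentially different tridiagonal forms. We know of no earlier bound of this kind for typical matrices that covers all similarities.

We answer both questions for Gaussian matrices. Conditioning is measured by
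\[
\kappa(S)=\frac1N\|S\|_F\|S^{-1}\|_F,\qquad 1\le\kappa(S)\le\|S\|_2\|S^{-1}\|_2 .
\]
This is the root mean square factor by which $E\mapsto SES^{-1}$ amplifies an error with independent centered entries of equal variance. For the \GLan\ basis it is the average of the squared lengths of the Lanczos vectors. If $\scrH$ is Gaussian with mean zero, then with probability tending to one the least value $\kappa_b$ needed to reach half-bandwidth $b$ satisfies
\begin{equation}\label{law}
c\sqrt{\frac{N}{b\log N}}\le\kappa_b\le C\sqrt{\frac Nb}\,\log^4N\qquad(1\le b<n).
\end{equation}
The lower bound holds for all complex similarities, chosen with full knowledge of $\scrH$. The upper bound is attained by $\Gamma$-unitary ones. The lower bound uses only the amount of data in the condensed form: if a form is stored in $\beta\ge N\log N$ bits and is accurate to a fixed negative power of $N$, then reaching it requires $\beta\,\kappa(S)^2\ge cN^2$. It is also a lower bound for the spectral condition number, whereas the upper bound is proved only for $\kappa$.

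The main idea is to condition on the eigenvalues, which leaves the upper part of a Schur form Gaussian. For one fixed target, the columns of the transformation can then be exposed from left to right, and the rows of its inverse from bottom to top. Each exposure is Gaussian with a mean that depends on the target, and Anderson's inequality removes that mean. The resulting probabilities are small enough for a union bound over all targets.

Section~\ref{sec:pre} fixes the model and collects the tools. The lower bounds are proved in Section~\ref{sec:low}, and the matching reductions are constructed in Section~\ref{sec:up}. Section~\ref{sec:app} treats the two algorithms and matrices without structure, and Section~\ref{sec:con} concludes.

\paragraph{\bf Notations}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean or spectral norm, the Frobenius norm and the sum of the singular values. The vector $e_j$ is column $j$ of the identity, and $d^2z$ is area measure. The vector $\zeta$ has independent standard complex normal entries and is independent of everything else. The order $N$ is assumed large. Positive constants $c,C$, and those in $O(\cdot)$, may change from line to line and depend only on the parameters $\mu$ and $\theta$ below.

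\section{Definitions and Preliminaries}\label{sec:pre}

The first definition is from \cite{glz}. The case $b=1$ of the second contains the $\Pi^-$-Hermitian-tridiagonal matrices used there.

\begin{definition}
A matrix $Q=\left[\begin{smallmatrix}Q_1&Q_2\\\overline Q_2&\overline Q_1\end{smallmatrix}\right]$ of order $N$ is \emph{$\Gamma$-unitary} if $Q^H\Gamma_0Q=\diag(J,-J)$ with $J=\diag(\pm1,\dots,\pm1)$. In this case $\kappa(Q)=\|Q\|_F^2/N$.
\end{definition}

\begin{definition}
A matrix $T=\left[\begin{smallmatrix}T_1&T_2\\-\overline T_2&-\overline T_1\end{smallmatrix}\right]$ is \emph{$\Pi$-banded with half-bandwidth $b$} if $T_2$ is diagonal and $(T_1)_{ij}=0$ for $|i-j|>b$. It then has at most $(2b+2)N$ nonzero entries.
\end{definition}

\begin{definition}
A Bethe-Salpeter matrix $\scrH$ is \emph{Gaussian with mean $\scrH_0$} if its density on the space of matrices \eqref{bsep} is proportional to $\exp(-\|\scrH-\scrH_0\|_F^2/4)$.
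\end{definition}

For $\scrH_0$ a multiple of $\Gamma_0$, this is the model of \cite{bbw} with equal coupling strengths. From now on $\scrH$ is Gaussian and $\|\scrH_0\|\le\mu\sqrt N$. Put
\[
\cJ=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix},\qquad
W=\frac1{\sqrt2}\begin{bmatrix}I_n&iI_n\\I_n&-iI_n\end{bmatrix}.
\]
Then $W^H\Gamma_0W=i\cJ$ and $W^H\scrH W=iM$, where $M=\cJ Z$ is real Hamiltonian, that is, $Z$ is real symmetric (cf.\ \cite{shao}). The entries of $Z$ on and above the diagonal are independent normal variables with variances $2$ and $1$, respectively. If $Q$ is real and $Q^T\cJ Q=\cJ$, then $WQW^H$ is $\Gamma$-unitary. The event
\[
\cN=\{\|M\|\le r\},\qquad r=(\mu+3)\sqrt N,
\]
has probability at least $1-2e^{-N/4}$ \cite{ds}.

Almost surely the eigenvalues of $M$ are simple. They are symmetric about both axes, and we write $P_\lambda$ for their spectral projectors. Let $\lambda_1,\dots,\lambda_m$ be those in the open first quadrant, in uniformly random order. Thus $4m$ eigenvalues of $\scrH$ are neither real nor purely imaginary.

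Eigenvectors whose eigenvalues do not add up to zero are $\cJ$-orthogonal. Hence there is an orthogonal symplectic $U$ whose first $2j$ columns span the invariant subspace of $\lambda_1,\overline\lambda_1,\dots,\lambda_j,\overline\lambda_j$ for every $j\le m$. We choose $U$ uniformly among these matrices and let $U_1$ be its first $2m$ columns. Then
\begin{equation}\label{schur}
MU_1=U_1R,
\end{equation}
where $R$ is real and block upper triangular with $2\times2$ diagonal blocks $D_1,\dots,D_m$.

Let $\mathfrak g$ be the space of real Hamiltonian matrices. Let $\mathfrak p$ consist of those that leave $\mathrm{span}\{e_1,\dots,e_{2j}\}$ invariant for all $j\le m$. It is the orthogonal sum of $\mathfrak l=\mathfrak p\cap\mathfrak p^T$ and a complement $\mathfrak n$. The $\mathfrak l$-component $L$ of $U^TMU$ consists of the blocks $D_j$ and $-D_j^T$ and an inner Hamiltonian block of order $N-4m$. The next lemma adapts Edelman's real Schur decomposition \cite{edelman}.

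\begin{lemma}\label{lem:schur}
\begin{enumerate}
\item[(i)] Given $m$ and $U$, the density of $L$ is proportional to $|q(L)|\exp(-\|L-L_0\|_F^2/4)$ on the set where each $D_j$ has an eigenvalue in the open first quadrant and the inner block has none. Here $q$ is a polynomial of degree at most $N^2$, and $L_0$ is the $\mathfrak l$-component of $U^T(\bE M)U$.
\item[(ii)] Given $m$, $U$ and $L$, the entries of $R$ above the diagonal blocks are independent normal variables with variance one.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider $(U,P)\mapsto UPU^T$ with $P\in\mathfrak p$, modulo the orthogonal symplectic matrices that preserve the flag. On the set in (i), up to a null set, it covers the matrices with the given $m$ exactly $m!$ times. Its differential at $U=I$ is $(K,P')\mapsto KP-PK+P'$, with $K\in\mathfrak g$ skew-symmetric. Since $\mathfrak g=\mathfrak n^T\oplus\mathfrak p$, these $K$ span $\mathfrak g/\mathfrak p$. So the Jacobian is a constant times $|q(P)|$, where $q(P)$ is the determinant of $K\mapsto KP-PK$ on $\mathfrak g/\mathfrak p$.

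Conjugating $P$ by a diagonal symplectic matrix does not change $q(P)$. Such conjugations can fix $L$ and send the $\mathfrak n$-component to zero, so $q(P)=q(L)$. The Gaussian density factors over $\mathfrak l\oplus\mathfrak n$, and each entry of $R$ occurs twice in $P$. This gives both assertions.
\end{proof}

We call $\xi=\xi_0+K_0g$ a \emph{Gaussian vector with covariance} $K_0K_0^H$ if $g$ is a real standard normal vector and $\xi_0,K_0$ are complex. Row vectors are treated by transposition. Anderson's inequality \cite{anderson} implies $\bE f(\|\xi\|)\le\bE f(\|\xi-\xi_0\|)$ for every nonincreasing $f\ge0$.

\begin{lemma}\label{lem:gauss}
Let $\xi$ be a Gaussian vector with any mean and with covariance $\Sigma\succeq KK^H$. For $t,k>0$ and $\Phi=\bE(1+\|K\zeta\|^2)^{-k}$,
\[
\bE e^{-t\|\xi\|^2}\le\det(I+2t\Sigma)^{-1/2},\qquad
\bE\big[\Phi\,(1+\|\xi\|^2)^k\big]^{-1/4}\le2 .
\]
\end{lemma}

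\begin{proof}
By Anderson's inequality the first expectation is at most $\det(I+2t\re(K_0^HK_0))^{-1/2}$. The real part is the average of $K_0^HK_0$ and its conjugate, so concavity of $\log\det$ gives the first bound.

Next, $\bE e^{-t\|K\zeta\|^2}=\det(I+tKK^H)^{-1}$, and $e^{-tx}\le(k/(et))^kx^{-k}$ for $x>0$. Therefore
\[
\bE e^{-t(1+\|\xi\|^2)/2}\le\big(\bE e^{-t(1+\|K\zeta\|^2)}\big)^{1/2}\le\big(\Phi\,(k/(et))^k\big)^{1/2}.
\]
Markov's inequality with $t=k/\rho$ gives $\bP(1+\|\xi\|^2\le\rho)\le(\Phi\rho^k)^{1/2}$. Hence $[\Phi(1+\|\xi\|^2)^k]^{-1/4}$ exceeds $x$ with probability at most $\min(1,x^{-2})$, whose integral over $x>0$ is $2$.
\end{proof}

Let $s_1(z)\ge\dots\ge s_N(z)$ be the singular values of $(M-z)^{-1}$. The following proof combines Kane's rotation argument \cite{kane}, the use of one row as in \cite{apsss}, and the negative second moment identity \cite{tv}.

\begin{lemma}\label{lem:res}
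\begin{enumerate}
\item[(i)] $\bP(\|M^{-1}\|_F>t)\le C\sqrt N/t$, and for $0<|z|\le2r$,
\begin{equation}\label{tail}
\bP\big(\cN,\ s_1(z)>t\big)\le\frac{CN}{|z|\,t}.
\end{equation}
For $|z|\ge1$ we also have $\bE\log(1+s_1(z))\le C\log N$.
\item[(ii)] $\bE\sum_{j>3}s_j(z)\le C\sqrt N\log N$ for every $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $q\ne0$ be a complex polynomial of degree at most two in a real standard normal vector $g$, and let $g'$ be an independent copy of $g$. Then $h(\phi)=q(g\cos\phi+g'\sin\phi)$ is a trigonometric polynomial of degree at most two. So $|h'/h|\le2+\sum_l|e^{i\phi}-z_l|^{-1}$ with at most four points $z_l$, and $|h'/h|>t$ on a set of measure at most $C/t$. The law of $(h(\phi),h'(\phi))$ does not depend on $\phi$. Given $g$, we have $|h'(0)|\ge\|\nabla q(g)\|/2$ with probability at least $c$. Thus $\bP(\|\nabla q\|>t|q|)\le C/t$.

Put $Y=Z+z\cJ$, so that $M-z=\cJ Y$ and $M+z=\cJ Y^T$. Apply the last bound to $\det Y$ as a function of the first row of $Z$. It gives $\bP(\|(Y^{-1}+Y^{-T})e_1\|>t)\le C/t$. This holds for any complex mean of $Y$, so by orthogonal invariance $e_1$ can be replaced by any real unit vector $v$. For a fixed matrix $K$ and uniformly random $v$, the Paley--Zygmund inequality gives $\|Kv\|^2\ge\|K\|_F^2/(2N)$ with probability at least $c$. Consequently
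\[
\bP(\|E\|_F>t)\le C\sqrt N/t,\qquad E=\tfrac12\big((M-z)^{-1}+(M+z)^{-1}\big).
\]
For $z=0$ we have $E=M^{-1}$. For $z\ne0$ we have $(M-z)^{-1}=E+(ME-I)/z$. All three assertions follow.

(ii) Delete $k\ge3$ rows of $Y$ to obtain $Y'$, and let $d_i$ be the distance from row $i$ to the span of the other rows of $Y'$. Interlacing gives
\[
\sum_{j>k}s_j(z)^2\le\tr(Y'Y'^H)^{-1}=\sum_id_i^{-2}.
\]
After column $i$ is deleted, the other rows form an $(N-k-1)\times(N-1)$ matrix that is independent of row $i$. Its kernel contains $k$ orthonormal vectors. So $d_i$ is at least the norm of a Gaussian vector with covariance $I_k$, and Lemma~\ref{lem:gauss} yields
\[
\bE d_i^{-2}\le\int_0^\infty(1+2t)^{-k/2}dt=\frac1{k-2}.
\]
By Cauchy--Schwarz, $\bE\sum_{k<j\le2k}s_j(z)\le\sqrt{3N}$. Now sum over $k=3,6,12,\dots$.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $\delta=N^{-8}$. With probability $1-O(1/N)$, the event $\cN$ holds, each $\lambda_j$ is at distance at least $\delta$ from the axes and from the other $\lambda_l$, and $s_1(z)\le N^{39}$ on all circles $|z-\lambda_j|=\delta/2$.
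\end{lemma}

\begin{proof}
Write $D_j=\left[\begin{smallmatrix}x+\alpha&\beta+\rho\\\beta-\rho&x-\alpha\end{smallmatrix}\right]$, so that $\lambda_j=x+i\sqrt{\rho^2-\alpha^2-\beta^2}$. By Lemma~\ref{lem:schur}(i), given the other variables, each of $x$ and $\rho$ has a density proportional to $|q(t)|e^{-(t-t_0)^2}$ on one or two half-lines, with $\deg q\le N^2$ and $|t_0|\le r$.

Each point of the support with $|t|\le r$ lies in an interval of length $1/r$ inside the support. The exponential varies there by a bounded factor. By Markov's inequality for polynomials, $\max|q|\le CN^4r\int|q|$ on that interval. So the density is at most $N^5$ for $|t|\le r$. A union bound shows that on $\cN$, outside probability $O(N^7\delta)$, all the numbers $x$, $|\rho|-\sqrt{\alpha^2+\beta^2}$ and $|\re(\lambda_j-\lambda_l)|$, $j\ne l$, are at least $\delta$. This proves the separation.

By \eqref{tail}, $\int_{|z|\le2r}s_1(z)^{1/2}d^2z\le N^3$ outside probability $O(1/N)$. The function $s_1^{1/2}$ is subharmonic away from the eigenvalues. Averaging it over a disc of radius $\delta/2$ about a point of one of the circles gives the last assertion.
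\end{proof}

\section{Lower Bounds for All Condensed Forms}\label{sec:low}

\subsection{Gaussian triangular matrices}

In this subsection $m$ and the blocks $D_j$ are fixed. The entries of $R$ above these blocks are independent normal variables with variance one and arbitrary means. Let $u_j$ be a unit vector with $D_ju_j=\lambda_ju_j$. Subscripts refer to blocks, and $R_{<j}$, $R_{>j}$ are the principal submatrices before and after block $j$. The first lemma is an inequality version of the product formula for eigenvector overlaps \cite{cm,bd}.

\begin{lemma}\label{lem:growth}
Let $k\ge1$ and let $z$ not be an eigenvalue of $R$. For both $y=\zeta^T(z-R)^{-1}$ and $y=(z-R)^{-1}\zeta$,
\[
\bE(1+\|y\|^2)^{-k}\le\exp\Big(-\sum_{l=1}^m\frac{k}{|z-\lambda_l|^2+12k}\Big).
\]
\end{lemma}

\begin{proof}
Transposing and reversing the order of the blocks exchanges the two cases, so we treat the first. Block $l$ of the equation $y(z-R)=\zeta^T$ gives
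\[
(z-\lambda_l)\,y_lu_l=\zeta_l^Tu_l+y_{<l}R_{<l,l}u_l .
\]
Given the earlier blocks of $\zeta$ and the earlier block columns of $R$, the right side is Gaussian with variance $1+\|y_{<l}\|^2$. Hence
\[
1+\|y_{\le l}\|^2\ge(1+\|y_{<l}\|^2)\Big(1+\frac{|\omega|^2}{|z-\lambda_l|^2+6k}\Big),
\]
where $\omega$ is conditionally Gaussian with variance one. To bound a negative moment of the last factor we may center $\omega$, by Anderson's inequality. Then $\bE|\omega|^2=1$ and $\bE|\omega|^4\le3$.

Put $a=k/(|z-\lambda_l|^2+6k)\le1/6$. Since $(1+x)^{-k}\le1-kx+k^2x^2$ for $x\ge0$, the conditional moment of order $-k$ is at most
\[
1-a+3a^2\le\exp\Big(-\frac a{1+6a}\Big)=\exp\Big(-\frac k{|z-\lambda_l|^2+12k}\Big).
\]
Multiplying over $l$ completes the proof.
\end{proof}

Let $X$ be the block upper triangular matrix with identity diagonal blocks that satisfies $RX=X\diag(D_1,\dots,D_m)$. Define
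\[
\cE_k=\frac1m\sum_{j\ne l}\frac1{|\lambda_j-\lambda_l|^2+12k}.
\]
The next result is the key step. It says that no fixed list of matrices, even a very long one, contains a good preconditioner for $X$.

\begin{proposition}\label{prop:key}
Let $\cF$ be a fixed finite set of nonsingular complex upper triangular matrices of order $2m$, and let $k\ge\log N+m^{-1}\log|\cF|$. With probability at least $1-4/N$,
\[
\|XF^{-1}\|_F\,\|FX^{-1}\|_F\ge m\exp(\cE_k/2-9)\qquad\text{for all }F\in\cF .
\]
\end{proposition}

\begin{proof}
Fix $F$ and put $Y=XF^{-1}$. Let $\gamma_j=\|F_{jj}u_j\|$, $v_j=F_{jj}u_j/\gamma_j$ and $\ell_j=v_j^HF_{jj}/\gamma_j$. Then $\|v_j\|=1$ and $\ell_ju_j=1$, so $\|\ell_j\|\ge1$. Triangularity gives
\[
\gamma_jY_{:,j}v_j=\begin{bmatrix}\xi_j^-\\u_j\\0\end{bmatrix},\qquad
\gamma_j^{-1}v_j^H(Y^{-1})_{j,:}=\begin{bmatrix}0&\ell_j&\xi_j^+\end{bmatrix}
\]
for some vectors $\xi_j^\pm$. By Cauchy--Schwarz,
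\begin{equation}\label{cs}
\|Y\|_F\|Y^{-1}\|_F\ge\sum_{j=1}^m(1+\|\xi_j^-\|^2)^{1/2}(1+\|\xi_j^+\|^2)^{1/2}.
\end{equation}

The first $j-1$ block columns of $X$ depend only on $R_{<j}$. So the equation for $X$ gives
\[
\xi_j^-=(\lambda_j-R_{<j})^{-1}R_{<j,j}u_j+(\text{a function of }R_{<j}).
\]
Given $R_{<j}$, this is a Gaussian vector with the same covariance as $y_j^-=(\lambda_j-R_{<j})^{-1}\zeta$.

For the rows, let $\mathcal L(K)$ be the solution $\Xi$ of $D_j\Xi-\Xi R_{>j}=K$. The equation for $X^{-1}$ gives
\[
\xi_j^+=\ell_j\mathcal L(R_{j,>j})+(\text{a function of }R_{>j}).
\]
The map $\mathcal L$ is complex linear. Given $R_{>j}$, the covariance of $\xi_j^+$ is therefore unchanged if $R_{j,>j}$ is replaced by a standard complex Gaussian matrix. Such a matrix is $u_j\zeta^T$ plus an independent term, and
\[
\ell_j\mathcal L(u_j\zeta^T)=\ell_ju_j\,\zeta^T(\lambda_j-R_{>j})^{-1}=\zeta^T(\lambda_j-R_{>j})^{-1}=:y_j^+ .
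\]
So the conditional covariance of $\xi_j^+$ dominates that of $y_j^+$.

Let $\Phi_j^\pm$ be the mean of $(1+\|y_j^\pm\|^2)^{-k}$ over $\zeta$ alone. These random variables do not depend on $F$. For the sign $-$, expose the block columns of $R$ from left to right. For the sign $+$, expose its block rows from bottom to top. Applying Lemma~\ref{lem:gauss} at every step gives, for each sign,
\[
\bE\prod_{j=1}^m\big[\Phi_j^\pm(1+\|\xi_j^\pm\|^2)^k\big]^{-1/4}\le2^m .
\]
Outside probability $2/N$, both products are thus at most $2^mN|\cF|$ for all $F\in\cF$.

Let $\sigma_j^-$ and $\sigma_j^+$ be the sums of $(|\lambda_j-\lambda_l|^2+12k)^{-1}$ over $l<j$ and over $l>j$. Lemma~\ref{lem:growth} gives $\bE\,\Phi_j^\pm e^{k\sigma_j^\pm}\le1$. Outside probability $2/N$, the average of $\Phi_j^\pm e^{k\sigma_j^\pm}$ over $j$ is at most $N$ for both signs, and then so is the geometric mean. Taking logarithms in the two estimates, we obtain
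\[
\sum_j\log(1+\|\xi_j^\pm\|^2)\ge\sum_j\sigma_j^\pm-\frac{m\log N+4\log(2^mN|\cF|)}k\ge\sum_j\sigma_j^\pm-9m .
\]
Since $\sum_j(\sigma_j^-+\sigma_j^+)=m\cE_k$, the arithmetic-geometric mean inequality in \eqref{cs} finishes the proof.
\end{proof}

\subsection{A bound in terms of the spectrum}

Let $\cT$ be a nonempty finite set of complex $N\times N$ matrices that does not depend on $\scrH$. We say that $S$ \emph{reduces $\scrH$ to $\cT$} if $\|S^{-1}\scrH S-T\|\le N^{-C_*}$ for some $T\in\cT$. The absolute constant $C_*$ is fixed in the next proof.

\begin{theorem}\label{thm:spec}
Let $0<\theta\le1$ and $k=C_0(\log N+N^{-1}\log|\cT|)$, where $C_0=C_0(\mu,\theta)$ is large enough. With probability $1-O(1/N)$ the following holds. If $4m\ge\theta N$, then every $S$ that reduces $\scrH$ to $\cT$ satisfies
\[
\kappa(S)\ge\min\{N,\ c\exp(\cE_k/2)\}.
\]
\end{theorem}

\begin{proof}
Replacing $S$ by $W^HS$ and $\cT$ by $-i\cT$, we work with $M$. Assume that the event of Lemma~\ref{lem:sep} holds and that $\kappa(S)\le N$. Scale $S$ so that $\|S\|=1$; then $\|S^{-1}\|\le N^2$.

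Let $\mathcal P_j(T)$ be the integral of $(2\pi i)^{-1}(z-T)^{-1}$ over the two circles of radius $\delta/2$ about $\lambda_j$ and $\overline\lambda_j$. Write $V=U_1X=[V_1,\dots,V_m]$ and $Y=S^{-1}(V_1+\dots+V_m)\in\mathbb C^{N\times2}$. Since $MV_j=V_jD_j$,
\begin{equation}\label{recover}
S^{-1}V_j=\mathcal P_j(S^{-1}MS)\,Y .
\end{equation}
Block column $j$ of $X$ and block row $j$ of $X^{-1}$ are submatrices of $\mathcal P_j(R)$, and $\|\mathcal P_j(R)\|\le\|\mathcal P_j(M)\|$. So there is an absolute constant $a$ such that $X$, $X^{-1}$, $Y$ and the resolvent of $S^{-1}MS$ on the circles all have norm at most $N^a$. Set $C_*=4a+2$.

Fix an $N^{-C_*}$-net of the ball of radius $N^a$ in $\mathbb C^{N\times2}$, with $\exp(O(N\log N))$ points. For $Y'$ in the net and $T\in\cT$, form
\[
V'=[\mathcal P_1(T)Y',\dots,\mathcal P_m(T)Y'].
\]
Whenever $V'$ is defined and has full column rank, put the triangular factor $F$ of its QR factorization into $\cF$. The set $\cF$ depends on $M$ only through $\lambda_1,\dots,\lambda_m$, and $\log|\cF|\le\log|\cT|+CN\log N$. By Lemma~\ref{lem:schur}(ii), Proposition~\ref{prop:key} applies conditionally on $(m,U,L)$ when $4m\ge\theta N$.

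For the given $S$, take $T$ and $Y'$ within $N^{-C_*}$ of $S^{-1}MS$ and $Y$. Then \eqref{recover} and the resolvent identity give
\[
\|V'X^{-1}-S^{-1}U_1\|\le CN^{4a+1-C_*}\le\tfrac12 .
\]
All singular values of $S^{-1}U_1$ are at least one. Hence $V'$ has full rank, and the singular values of $FX^{-1}$ lie between $1/2$ and $3/2$ times those of $S^{-1}U_1$. The matrix $U_1^TS$ is a left inverse of $S^{-1}U_1$, so the pseudoinverse of the latter has Frobenius norm at most $\|S\|_F$. Therefore
\[
m\exp(\cE_k/2-9)\le\|XF^{-1}\|_F\|FX^{-1}\|_F\le3N\kappa(S).\qedhere
\]
\end{proof}

\subsection{The eigenvalue sum}

The coefficient of $\log N$ in $\cE_k$ becomes the exponent of the lower bound. We therefore need its exact value.

\begin{lemma}\label{lem:energy}
Let $\Omega$ be a quarter disc or a half disc of radius $\rho$, with area $|\Omega|$. For $z_1,\dots,z_p\in\Omega$ and $k\ge1$,
\[
\sum_{j\ne l}\frac1{|z_j-z_l|^2+12k}\ge\frac{\pi p^2}{|\Omega|}\Big(\log\frac{\rho^2}k-C\Big)-p .
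\]
\end{lemma}

\begin{proof}
We may assume $\rho^2\ge12k$. For $t\ge\rho^{-2}$ put $\epsilon=(t\rho^2)^{-1/4}$. The $\epsilon\rho$-neighborhood of $\Omega$ has area at most $(1+C\epsilon)|\Omega|$. The integral of $e^{-2t|z-z_j|^2}$ over it is at least $(1-C\epsilon)\pi/(2t)$. Cauchy--Schwarz on this neighborhood gives
\[
\sum_{j,l}e^{-t|z_j-z_l|^2}=\frac{4t}\pi\int\Big(\sum_je^{-2t|z-z_j|^2}\Big)^2d^2z\ge\frac{\pi p^2}{t|\Omega|}(1-C\epsilon).
\]
Multiply by $e^{-12kt}\ge1-12kt$ and integrate over $\rho^{-2}\le t\le1/(12k)$. Both $\epsilon$ and $12kt$ have bounded integrals against $dt/t$ there. The terms with $j=l$ contribute at most $p$.
\end{proof}

\begin{lemma}\label{lem:circ}
Let $\scrH_0=0$. With probability $1-O(N^{-1/4})$, at least $\frac N4(1-C/\log N)$ of the $\lambda_j$ satisfy $|\lambda_j|\le\sqrt N$.
\end{lemma}\begin{proof}
We use Girko's Hermitization (see \cite{tv}) to compare $M$ with a standard complex Gaussian matrix $G$. Fix $|z|\ge1$ and $\eta=N^{1/6}$, and put
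\[
\Psi_\eta(Y)=\log\det(Y^HY+\eta^2I),\qquad Y_t=\sqrt t\,Z+\sqrt{1-t}\,G+z\cJ .
\]
Thus $\cJ Y_1=M-z$ and $\cJ Y_0=\cJ G-z$, and $\cJ G$ has the law of $G$. Let $K_1=(Y^HY+\eta^2I)^{-1}$, $K_2=(YY^H+\eta^2I)^{-1}$ and $K_3=K_1Y^H$. The second derivative of $\Psi_\eta$ in a direction $E$ is
\[
2\eta^2\tr(K_1E^HK_2E)-2\re\tr(K_3EK_3E).
\]
Gaussian integration by parts, with $\bE ZKZ=K^T+(\tr K)I$, gives
\[
\frac d{dt}\bE\Psi_\eta(Y_t)=\bE\Big[\eta^2\tr(K_1K_2^T)-\re\tr(K_3K_3^T)-\re\big((\tr K_3)^2\big)\Big].
\]
The first two terms are $O(N/\eta^2)$. The map $Y\mapsto-Y^T$ preserves the law of $Y_t$ and changes the sign of $\tr K_3$, so $\bE\tr K_3=0$. In the Frobenius norm, $\tr K_3$ and $\Psi_\eta$ have Lipschitz constants $O(\sqrt N/\eta^2)$ and $O(\sqrt N/\eta)$. By the Gaussian Poincar\'e inequality, the third term and the variance of $\Psi_\eta(Y_1)$ are also $O(N/\eta^2)$.

If $s_j$ are the singular values of $Y^{-1}$, then
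\[
0\le\Psi_\eta(Y)-\Psi_0(Y)\le3\log(1+\eta^2s_1^2)+\eta\sum_{j>3}s_j .
\]
For $Y_1$ the mean of this is $O(\eta\sqrt N\log N)$, by Lemma~\ref{lem:res}. The same holds for $Y_0$. Indeed its rows are independent, so the proof of Lemma~\ref{lem:res}(ii) applies, and the same identity with no rows deleted gives $\bP(s_1>t)\le N^2/t^2$. Altogether,
\begin{equation}\label{logdet}
\bE|\Psi_0(Y_1)-\bE\Psi_0(Y_0)|\le CN^{2/3}\log N .
\end{equation}

Let $w=\sqrt N/\log N$, and consider the quarter disc of radius $\sqrt N$ in the first quadrant. Choose a smooth $0\le\varphi\le1$ supported in it, which vanishes within distance $w$ of its boundary, equals one beyond distance $3w$, and has $|\Delta\varphi|\le C/w^2$. The sum of $\varphi$ over the eigenvalues is $(4\pi)^{-1}\int\Psi_0\Delta\varphi\,d^2z$.

The eigenvalues of $G$ have intensity $\pi^{-1}e^{-|z|^2}\sum_{l<N}|z|^{2l}/l!$ \cite{ginibre}. By Chebyshev's inequality for the Poisson law, this is at least $\pi^{-1}(1-N^{-1}\log^2N)$ on the support of $\varphi$. So for $G$ the sum has mean at least $\frac N4(1-C/\log N)$. By \eqref{logdet}, the sum for $M$ differs from this mean by $O(N^{2/3}\log^3N)$ in $L^1$. Markov's inequality gives the result.
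\end{proof}

\begin{theorem}\label{thm:low}
Let $\scrH$ be Gaussian with mean zero. Each of the following holds with probability $1-O(N^{-1/4})$.
\begin{enumerate}
\item[(i)] Every $S$ that reduces $\scrH$ to a given finite set $\cT$ satisfies
\[
\kappa(S)\ge\frac{cN}{\sqrt{\log|\cT|+N\log N}}.
\]
\item[(ii)] For every $d\ge N$ and every nonsingular $S$ such that $S^{-1}\scrH S$ has at most $d$ nonzero entries,
\[
\kappa(S)\ge\frac{cN}{\sqrt{d\log N}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:energy} to the eigenvalues counted in Lemma~\ref{lem:circ}, with $|\Omega|=\pi N/4$. Since $m\le N/4$ and $\cE_k\ge0$, we get $\cE_k\ge\log(N/k)-C$ for all $k\ge1$. Theorem~\ref{thm:spec} with $\theta=1/2$ gives (i).

In (ii) we may assume $\kappa(S)\le N$ and $d\le N^2$. On $\cN$ the entries of $S^{-1}\scrH S$ then have modulus at most $N^3$. Let $\cT$ consist of the matrices with at most $d$ nonzero entries, taken from an $N^{-C_*-1}$-net of the disc of radius $N^3$. Then $\log|\cT|\le Cd\log N$. Use Theorem~\ref{thm:spec} for the $O(\log N)$ values $d=N,2N,4N,\dots$.
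\end{proof}

\begin{theorem}\label{thm:mean}
Let $\|\scrH_0\|\le\mu\sqrt N$ and $0<\theta\le1$. With probability $1-O(N^{-1}\log N)$ the following holds. If at least $\theta N$ eigenvalues of $\scrH$ lie off both axes, and $S^{-1}\scrH S$ has at most $d\ge N$ nonzero entries, then
\[
\kappa(S)\ge c\Big(\frac N{\sqrt{d\log N}}\Big)^{\theta/(\mu+3)^2}.
\]
\end{theorem}

\begin{proof}
On $\cN$, Lemma~\ref{lem:energy} with $\rho=r$ and $p=m$ gives $\cE_k\ge\theta(\mu+3)^{-2}\log(N/k)-C$. Now argue as for Theorem~\ref{thm:low}(ii).
\end{proof}

\begin{remark}
Some assumption on the spectrum is necessary. If $\Gamma_0\scrH$ is positive definite, a $\Gamma$-unitary $Q$ diagonalizes $\scrH$ \cite{shao}, and $\mathrm{sign}(\scrH)=QQ^H\Gamma_0$. This sign matrix is an isometry for the inner product $\Gamma_0\scrH$. Hence $\kappa(Q)\le\|Q\|^2\le(\|\scrH\|\|\scrH^{-1}\|)^{1/2}$. For $\scrH_0=4\sqrt N\,\Gamma_0$, the last quantity is at most $\sqrt7$ with probability tending to one.
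\end{remark}

\section{$\Gamma$-Unitary Reductions That Attain the Bound}\label{sec:up}

In this section the mean is arbitrary, subject to $\|\scrH_0\|\le\mu\sqrt N$. We block diagonalize by grouping nearby eigenvalues, as in \cite{bs}.

\subsection{Eigenvalue counts and spectral projectors}

\begin{lemma}\label{lem:count}
With probability $1-O(1/N)$, we have $\sum_j(1+|\lambda_j|)^{-2}\le C\log N$, and every square of side $h\ge1$ contains at most $C_1h^2\log N$ of the $\lambda_j$, where $C_1=C_1(\mu)$.
\end{lemma}

\begin{proof}
Consider the $O(N)$ points $z$ with $|z|\le2r$ whose real and imaginary parts lie in $\mathbb Z+\frac12$. Put $y=(z-R)^{-1}\zeta$ and use Lemma~\ref{lem:growth} with $k=1$, conditionally on $(m,U,L)$. Outside probability $N^{-2}$,
\[
\exp\Big(\sum_j\frac1{|z-\lambda_j|^2+12}\Big)\le N^2(1+\|y\|^2).
\]
By \eqref{schur} and \eqref{tail}, $\|y\|\le s_1(z)\|\zeta\|\le N^5$ on $\cN$ outside probability $O(N^{-2})$. So the sum is $O(\log N)$ at all these points simultaneously. Both assertions follow.
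\end{proof}

The next proof weights eigenvalues by their distance from the axes, as is done for the real axis in \cite{bgks,jss}.

\begin{lemma}\label{lem:proj}
With probability $1-O(1/\log N)$,
\begin{gather}
\sum_{\lambda\in\mathbb R\cup i\mathbb R}\|P_\lambda\|\le CN\log^2N,\qquad
\sum_\lambda\|P_\lambda\|\le CN^{3/2}\log^3N,\label{proj}\\
\int_{|z|\le2r}\|(M-z)^{-1}\|_*\,d^2z\le CN^{3/2}\log^2N.\label{nuc}
\end{gather}
\end{lemma}

\begin{proof}
We may discard the exceptional events of Lemmas~\ref{lem:sep} and~\ref{lem:count}. By Lemma~\ref{lem:res}(i) we may also assume $\|M^{-1}\|\le\sqrt N\log N$, so that all eigenvalues have $|\lambda|>1/N$.

Consider the set of $z$ on the axes with $1/N<|z|<2r$ and $s_1(z)>t$. As $t\to\infty$, its length times $t$ tends to twice the sum of $\|P_\lambda\|$ over the eigenvalues on these segments. By \eqref{tail} and Fatou's lemma, this sum has expectation $O(N\log N)$ on $\cN$. Markov's inequality gives the first bound in \eqref{proj}.

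For a complex vector $f$, let $\mathcal A(f)$ be the area of the parallelogram spanned by $\re f$ and $\im f$. Let $g$ be the standard normal vector that defines row and column $l$ of $Z$. We claim that for $\varphi\ge0$,
\begin{equation}\label{area}
\bE\sum_j\varphi(\lambda_j)\,\mathcal A(\nabla_g\lambda_j)\le C\int\varphi\,d^2z .
\end{equation}
To see this, replace $g$ by $\omega_1g_1+\omega_2g_2+\omega_3g_3$, where $g_1,g_2,g_3$ are independent copies and $\omega$ runs over the unit sphere of $\mathbb R^3$. For fixed $z$, the conditions $\det(M-z)=0$ and $\|\omega\|^2=1$ are three real equations of degree at most two. By B\'ezout's theorem they have at most eight nondegenerate solutions. The area formula therefore gives
\[
\int\sum_j\varphi(\lambda_j)\,|\mathrm{Jac}_\omega\lambda_j|\,d\omega\le8\int\varphi\,d^2z .
\]
For each $\omega$, the vector $g$ and its derivatives in two orthonormal tangent directions are independent standard normal vectors. Averaging over the two derivatives turns $|\mathrm{Jac}_\omega\lambda_j|$ into a constant times $\mathcal A(\nabla_g\lambda_j)$. This proves \eqref{area}.

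Put $\Delta_j=P_{\lambda_j}-P_{-\lambda_j}$. We have $d\lambda=\tr(P_\lambda\cJ\,dZ)$ and $(P_\lambda\cJ)^T=-P_{-\lambda}\cJ$. So $\nabla_g\lambda_j$ equals $f=\Delta_j\cJ e_l$, except that entry $l$ is divided by $\sqrt2$. Also $M^2f=\lambda_j^2f$. Multiplying $f$ by a unimodular number preserves $\mathcal A(f)$, so we may assume $\re f\perp\im f$ and $\|\re f\|\ge\|\im f\|$. On $\cN$, the imaginary part of $M^2f=\lambda_j^2f$ gives $\im(\lambda_j^2)\|\re f\|\le2r^2\|\im f\|$. Thus
\[
\mathcal A(\nabla_g\lambda_j)\ge\frac cN\re\lambda_j\,\im\lambda_j\,\|\Delta_j\cJ e_l\|^2 .
\]
Take $\varphi(x+iy)=1/(xy)$ on $[\delta,r]^2$ and zero elsewhere in \eqref{area}, and sum over $l$. Markov's inequality then gives $\sum_j\|\Delta_j\|_F^2\le CN^2\log^3N$ outside probability $O(1/\log N)$.

Now $P_{\lambda_j}+P_{-\lambda_j}=M\Delta_j/\lambda_j=\lambda_jM^{-1}\Delta_j$. Using the first expression if $|\lambda_j|\ge1$ and the second otherwise, we find
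\[
\|P_{\lambda_j}\|\le\frac{C\sqrt N\log N}{1+|\lambda_j|}\,\|\Delta_j\|_F .
\]
The four projectors of a quadruple have equal norms. So Cauchy--Schwarz and Lemma~\ref{lem:count} give the second bound in \eqref{proj}.

Finally, by Lemma~\ref{lem:res}, the integral of $3\min(s_1,N^5)+\sum_{j>3}s_j$ over $|z|\le2r$ has expectation $O(N^{3/2}\log N)$ on $\cN$. By \eqref{proj}, $s_1(z)$ is at most $N^2$ divided by the distance from $z$ to the spectrum. Hence $\int_{s_1>N^5}s_1\,d^2z\le2\pi$, and Markov's inequality gives \eqref{nuc}.
\end{proof}

\subsection{Construction of the transformation}

\begin{theorem}\label{thm:up}
Let $\scrH$ be Gaussian with $\|\scrH_0\|\le\mu\sqrt N$. With probability $1-O(1/\log N)$, for every $1\le b<n$ there is a $\Gamma$-unitary $Q$ with $Q^H\Gamma_0Q=\Gamma_0$ such that $Q^{-1}\scrH Q$ is $\Pi$-banded with half-bandwidth $b$ and
\[
\kappa(Q)\le C\sqrt{N/b}\,\log^4N .
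\]
\end{theorem}

\begin{proof}
Partition the spectrum of $M$ into groups that are closed under negation and conjugation. Their invariant subspaces are real and mutually $\cJ$-orthogonal. For a group of $2p$ eigenvalues, choose a real orthonormal basis $V$ with $V^T\cJ V=\left[\begin{smallmatrix}0&\Theta\\-\Theta&0\end{smallmatrix}\right]$ and $\Theta$ positive diagonal. The spectral projector of the group is $P=V(V^T\cJ V)^{-1}V^T\cJ$. The basis $V\diag(\Theta,\Theta)^{-1/2}$ is symplectic, and its squared Frobenius norm is $2\tr\Theta^{-1}=\|P\|_*$.

Assemble these bases into a symplectic matrix and conjugate by $W$. We obtain a $\Gamma$-unitary $Q$ with
\[
N\kappa(Q)=\sum_{\text{groups}}\|P\|_* .
\]
In $Q^{-1}\scrH Q$, both $A$ and $B$ are block diagonal, with one block of order $p$ for each group. Takagi factorizations of the blocks of $B$ make $B$ diagonal. They are unitary, so they do not change $\kappa(Q)$. It remains to choose groups with $p\le b+1$.

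If $b<2C_1\log N$, let each quadruple and each pair on an axis be a group. Then $p\le2$, and \eqref{proj} gives $\kappa(Q)\le C\sqrt N\log^3N$, which suffices.

Otherwise put $h=(b/(2C_1\log N))^{1/2}\ge1$. For $0<a<h$, cut the plane along the lines $|\re z|=a+jh$ and $|\im z|=a+jh$, $j=0,1,\dots$. Let the eigenvalues off the axes in a cell and its reflections form one group, and let each pair on an axis form its own group. Lemma~\ref{lem:count} gives $p\le b$.

Every cell that contains an eigenvalue lies in the disc $|z|\le2r$. Write its spectral projector as a contour integral, and subtract the projectors of its eigenvalues on the axes. If $\mathcal G_a$ is the part of the grid in that disc, this yields
\[
N\kappa(Q)\le\frac1\pi\int_{\mathcal G_a}\|(M-z)^{-1}\|_*\,|dz|+2\sum_{\lambda\in\mathbb R\cup i\mathbb R}\|P_\lambda\| .
\]
The average of the line integral over $a$ is $2/h$ times the integral in \eqref{nuc}. So some $a$ gives $\kappa(Q)\le C(1+\sqrt N/h)\log^2N\le C\sqrt{N/b}\,\log^{5/2}N$.
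\end{proof}

\section{Applications}\label{sec:app}

Theorem~\ref{thm:low}(ii) with $d=(2b+2)N$ and Theorem~\ref{thm:up} together prove \eqref{law}, in the following form.

\begin{theorem}\label{thm:main}
Let $\scrH$ be Gaussian with mean zero. Let $\kappa_b$ be the infimum of $\kappa(S)$ over all nonsingular $S$ for which $S^{-1}\scrH S$ is $\Pi$-banded with half-bandwidth $b$. Let $\kappa_b^\Gamma$ be the same infimum over $\Gamma$-unitary $S$. With probability $1-O(1/\log N)$, for all $1\le b<n$,
\[
c\sqrt{\frac N{b\log N}}\le\kappa_b\le\kappa_b^\Gamma\le C\sqrt{\frac Nb}\,\log^4N .
\]
\end{theorem}

\begin{example}
Let $\scrH_0=0$, and assume the event of Theorem~\ref{thm:low}(ii). Whenever the \GLan\ algorithm of \cite{glz} completes $n$ steps, its vectors $q_j$ form the first half of a $\Gamma$-unitary matrix that reaches half-bandwidth one. Hence
\[
\frac1n\sum_{j=1}^n\|q_j\|^2\ge c\sqrt{n/\log n}
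\]
for all starting vectors at once, although $|q_j^H\Gamma_0q_j|=1$. The same bound holds for $\kappa$ of the accumulated \GQR\ transformation, after the initial reduction and after every later step, whatever pivots and shifts are used.
\end{example}

\begin{example}
Fix any way of decoding $\beta$ bits into a matrix, such as rounded generators of a semiseparable or hierarchical matrix. The decoded matrices form a set $\cT$ with $|\cT|\le2^\beta$. For $\scrH_0=0$ and $\beta\ge N\log N$, Theorem~\ref{thm:low}(i) shows that, with high probability, every $S$ that reduces $\scrH$ to $\cT$ has $\beta\,\kappa(S)^2\ge cN^2$.
\end{example}

The argument becomes simpler when there is no structure.

\begin{theorem}\label{thm:real}
Let $M$ be an $N\times N$ matrix with independent real standard normal entries. Then Theorem~\ref{thm:low} holds with $M$ in place of $\scrH$. Moreover, with probability $1-O(1/\log N)$, for every $1\le b<N$ there is a real $S$ such that $S^{-1}MS$ has half-bandwidth $b$ and $\kappa(S)\le C\sqrt{N/b}\,\log^4N$.
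\end{theorem}

\begin{proof}
Take $r=3\sqrt N$. Replace the first quadrant by the upper half-plane, and the two axes by the real axis. The other changes are as follows.

Lemma~\ref{lem:schur} holds with $\mathfrak g=\mathbb R^{N\times N}$, $U$ orthogonal and weight $\exp(-\|L\|_F^2/2)$, by the same Jacobian computation. In Lemma~\ref{lem:res}, the logarithmic gradient of $\det(M-z)$ with respect to a row is a column of $(M-z)^{-1}$. So the proof of (i) gives $\bP(\|(M-z)^{-1}\|_F>t)\le C\sqrt N/t$ for every $z$, which implies all of (i). The proofs of Lemma~\ref{lem:res}(ii), Lemma~\ref{lem:sep}, Theorem~\ref{thm:spec} and Lemma~\ref{lem:count} then apply as written.

The expected number of real eigenvalues is $O(\sqrt N)$ \cite{eks}. The nonreal ones have intensity at most $\pi^{-1}e^{-|z|^2}\sum_{l\le N-2}|z|^{2l}/l!$ \cite{edelman}, so on average $O(\sqrt N)$ of them satisfy $|z|>\sqrt N$. By Markov's inequality, with probability $1-O(N^{-1/4})$ at least $\frac N2(1-1/\log N)$ of the $\lambda_j$ lie in the half disc of radius $\sqrt N$. Lemma~\ref{lem:energy} again gives $\cE_k\ge\log(N/k)-C$, and the lower bounds follow.

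In Lemma~\ref{lem:proj}, the gradient of $\lambda_j$ with respect to row $l$ is $f=P_{\lambda_j}e_l$. From $Mf=\lambda_jf$ we get $\mathcal A(f)\ge c\,r^{-1}\im\lambda_j\|f\|^2$ on $\cN$. Using $\varphi(x+iy)=1/y$ on $[-r,r]\times[\delta,r]$ in \eqref{area} gives $\sum_j\|P_{\lambda_j}\|^2\le CN^2\log^2N$ outside probability $O(1/\log N)$. Cauchy--Schwarz gives \eqref{proj}, and \eqref{nuc} follows as before.

Finally, in Theorem~\ref{thm:up} use groups closed under conjugation. If $P=V\Sigma\widetilde V^T$ is the thin singular value decomposition of a group's projector, then $P^2=P$ shows that $V\Sigma^{1/2}$ and $\widetilde V\Sigma^{1/2}$ are dual bases. Assembling them gives a real $S$ with $N\kappa(S)=\sum\|P\|_*$. The grid argument is unchanged.
\end{proof}

\section{Conclusions}\label{sec:con}

For a Gaussian Bethe-Salpeter matrix with mean zero, the best normalized Frobenius condition number of a reduction to half-bandwidth $b$ is $\sqrt{N/b}$ up to powers of $\log N$, with probability tending to one. Polynomial growth of the transformations in the \GQR\ and \GLan\ algorithms is thus forced by the tridiagonal form itself. Giving up the structure gains at most logarithmic factors, and a bounded condition number requires $b\ge cN/\log N$.

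These statements concern complete reductions, and they do not bound a short run of the \GLan\ algorithm. Three questions remain open: the exact power of the logarithm, a matching upper bound in the spectral norm, and the sharp exponent in Theorem~\ref{thm:mean}.

\begin{thebibliography}{99}
\bibitem{orr} G. Onida, L. Reining, A. Rubio, Electronic excitations: density-functional versus many-body Green's-function approaches, Rev. Mod. Phys. 74 (2002) 601--659.
\bibitem{shao} M. Shao, F. H. da Jornada, C. Yang, J. Deslippe, S. G. Louie, Structure preserving parallel algorithms for solving the Bethe--Salpeter eigenvalue problem, Linear Algebra Appl. 488 (2016) 148--167.
\bibitem{glz} Z.-C. Guo, T. Li, Y.-Y. Zhou, Structure-preserving $\Gamma$QR and $\Gamma$-Lanczos algorithms for Bethe-Salpeter eigenvalue problems, arXiv:1801.00884 (2018).
\bibitem{bm} A. Bunse-Gerstner, V. Mehrmann, A symplectic QR like algorithm for the solution of the real algebraic Riccati equation, IEEE Trans. Automat. Control 31 (1986) 1104--1113.
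\bibitem{tisseur} F. Tisseur, Tridiagonal-diagonal reduction of symmetric indefinite pairs, SIAM J. Matrix Anal. Appl. 26 (2004) 215--232.
\bibitem{geist} G. A. Geist, Reduction of a general matrix to tridiagonal form, SIAM J. Matrix Anal. Appl. 12 (1991) 362--373.
\bibitem{parlett} B. N. Parlett, Reduction to tridiagonal form and minimal realizations, SIAM J. Matrix Anal. Appl. 13 (1992) 567--593.
\bibitem{bhess} G. W. Howell, N. Diaa, Algorithm 841: BHESS: Gaussian reduction to a similar banded Hessenberg form, ACM Trans. Math. Software 31 (2005) 166--185.
\bibitem{fw} C. K. Fong, P. Y. Wu, Band-diagonal operators, Linear Algebra Appl. 248 (1996) 185--204.
\bibitem{pati} V. Pati, Unitary tridiagonalization in $M(4,\mathbb C)$, Proc. Indian Acad. Sci. Math. Sci. 111 (2001) 381--397.
\bibitem{szarek} S. J. Szarek, An exotic quasidiagonal operator, J. Funct. Anal. 89 (1990) 274--290.
\bibitem{cm} J. T. Chalker, B. Mehlig, Eigenvector statistics in non-Hermitian random matrix ensembles, Phys. Rev. Lett. 81 (1998) 3367--3370.
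\bibitem{bd} P. Bourgade, G. Dubach, The distribution of overlaps between eigenvectors of Ginibre matrices, Probab. Theory Related Fields 177 (2020) 397--464.
\bibitem{bgks} J. Banks, J. Garza-Vargas, A. Kulkarni, N. Srivastava, Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations, arXiv:2005.08930 (2020).
\bibitem{jss} V. Jain, A. Sah, M. Sawhney, On the real Davies' conjecture, Ann. Probab. 49 (2021) 3011--3031.
\bibitem{bbw} X. Barillier-Pertuisel, O. Bohigas, H. A. Weidenm\"uller, Random-matrix approach to RPA equations. I, arXiv:0807.3155 (2008).
\bibitem{ds} K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, pp. 317--366.
\bibitem{edelman} A. Edelman, The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law, J. Multivariate Anal. 60 (1997) 203--232.
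\bibitem{anderson} T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, Proc. Amer. Math. Soc. 6 (1955) 170--176.
\bibitem{kane} D. M. Kane, The correct exponent for the Gotsman--Linial conjecture, Comput. Complexity 23 (2014) 151--175.
\bibitem{apsss} M. Aizenman, R. Peled, J. Schenker, M. Shamis, S. Sodin, Matrix regularizing effects of Gaussian perturbations, Commun. Contemp. Math. 19 (2017) 1750028.
\bibitem{tv} T. Tao, V. Vu, Random matrices: universality of ESDs and the circular law (with an appendix by M. Krishnapur), Ann. Probab. 38 (2010) 2023--2065.
\bibitem{ginibre} J. Ginibre, Statistical ensembles of complex, quaternion, and real matrices, J. Math. Phys. 6 (1965) 440--449.
\bibitem{bs} C. A. Bavely, G. W. Stewart, An algorithm for computing reducing subspaces by block diagonalization, SIAM J. Numer. Anal. 16 (1979) 359--367.
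\bibitem{eks} A. Edelman, E. Kostlan, M. Shub, How many eigenvalues of a random matrix are real?, J. Amer. Math. Soc. 7 (1994) 247--267.
\end{thebibliography}

\end{document}
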